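# Stable Limit Cycles of Underactuated Robots from Position-Triggered Spikes: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a robot driven only by small impulses of one fixed amplitude can have a stable limit cycle along a prescribed orbit. The robot is an analytic mechanical system with one actuator and at least two degrees of freedom. The orbit is analytic and has a controllable transverse linearization. We show that one Lie rank condition on the robot decides the question. If it fails, a momentum is conserved modulo the amplitude, and no spiking controller has a stable cycle that follows the orbit closely. If it holds, then for any accuracy and every small enough amplitude there is an exponentially stable cycle, with arbitrarily small multipliers. It is produced by finitely many fixed surfaces in configuration space, each firing one spike on contact. No velocity measurement, clock, memory or analog feedforward is used, and the number of spikes is asymptotically minimal. For nondegenerate orbits with an embedded configuration path we also obtain a region of attraction independent of the amplitude, under a sign condition when there are two degrees of freedom.

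## I. INTRODUCTION

A spiking controller cannot choose the size of its impulses, only their times and signs. The available guarantees are therefore mostly of practical stability, both for linear plants [2] and for nonlinear ones [3], [4]. Surov and Sumenkov [1] brought this subject to periodic orbits of underactuated robots. They add spikes, triggered by the full state, to an analog feedforward, and prove practical stability of the linearized transverse dynamics. They also raise the question of what constant-amplitude spikes can achieve in principle.

Convergence can be obtained when the amplitude is adjustable [5], [6]. With a fixed amplitude the natural goal is a stable limit cycle close to the reference. The results of this kind that we know in neuromorphic control concern a damped pendulum. Petri, Postoyan and Heemels [7] prove existence and exponential stability of a cycle for the linearized pendulum. Wu and Cecconi [8] give a stability criterion for the nonlinear one, assuming that the cycle exists.

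This paper settles the question for small spikes, for analytic single-input robots with $d\ge2$ degrees of freedom and analytic orbits with controllable transverse linearization. Theorem 1 shows that the only obstruction is a conserved momentum conjugate to the input. In its absence, a memoryless controller that senses only contact with fixed surfaces in configuration space is enough. Both oscillations and rotations are covered. For frictionless robots, no smooth static position feedback can do the same (Remark 1).

The region of attraction in Theorem 1 may shrink with the amplitude. Theorem 2 gives a fixed region and a disturbance bound when the orbit is nondegenerate and its phase is a function $\pi(q)$ of the configuration, as in [1]. For $d=2$ it also assumes a sign condition. The whole feedback design then consists of choosing $\pi$.

Position-triggered impulses go back to clock escapements [9]. The closest earlier design idea is the hybrid event shaping of Zhu, Kong, Council and Johnson [10]. They numerically tune event parameters that change the multipliers of a cycle but not the cycle itself, without a general guarantee that a stabilizing choice exists. We also use Goh's change of variables [11] (see [3] for its use with spikes), Krener's construction [12], and nullification by memoryless output feedback, an idea of Artstein and Weiss [13].

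Section II fixes the setting. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. PROBLEM STATEMENT

The robot is
$$\ddot q=h(q,\dot q)+Y(q)u,\qquad u\in\mathbb R,\tag{1}$$
where $q$ ranges over a product of $d\ge 2$ lines and circles. The functions $h,Y$ are real analytic, and $Y$ never vanishes. We write $v=\dot q$, $x=(q,v)$, $n=2d$, $f=(v,h)$ and $g=(0,Y)$, so that $\dot x=f+gu$.

The reference $(x_\star,u_\star)$ is an analytic $T$-periodic solution whose orbit is an embedded circle in phase space. Let $U_\rho$ be the $\rho$-neighborhood of the orbit. The symbol $\|u\|_1$ denotes the $L^1$ norm over one period.

A *spiking motion of amplitude* $a>0$ obeys $\dot x=f(x)$ except at a locally finite set of times, where
$$x^+=x^-\pm a\,g(x^-).$$
Thus the entire input is a sum of Dirac impulses in time, as in [2]. (In [1] the impulses are normalized in the phase variable.)

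**Definition 1.** A motion $\bar x$ of period $\bar T$ *$\varepsilon$-follows* $x_\star$ if some increasing homeomorphism $s:[0,T]\to[0,\bar T]$ satisfies
$$|s(t)-t|+|\bar x(s(t)^\pm)-x_\star(t)|\le\varepsilon\quad\text{for all }t.$$

**Definition 2.** A *switch controller* consists of finitely many disjoint smooth hypersurfaces $\Sigma_j$ in configuration space, called switches, and signs $\sigma_j$. It fires the impulse $\sigma_ja$ whenever $q$ meets $\Sigma_j$. A periodic closed-loop motion is a *regular cycle* if it avoids the edges of the switches and, at every contact, both $v^-$ and $v^+$ are transversal to the switch.

A regular cycle has a smooth Poincaré map. The eigenvalues of its derivative are the *multipliers*. If they lie in the open unit disc, the cycle is *exponentially stable*: motions starting near any point of it between two spikes stay near it and converge to it exponentially.

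**Problem 1.** For every $\varepsilon>0$ and all sufficiently small $a$, find a switch controller with an exponentially stable regular cycle that $\varepsilon$-follows $x_\star$.

### A. Linearization near the reference orbit

A *costate* along a motion $(x,u)$ is a row solution of $\dot\psi=-\psi(Df+uDg)$. With $b:=Df\,g-Dg\,f$, every costate satisfies
$$\frac{d}{dt}(\psi g)=-\psi b,\qquad \frac{d}{dt}(\psi f)=u\,\psi b.\tag{2}$$
The uncontrollable modes of the transverse linearization are the costates that annihilate $g$ and $\dot x_\star$ at all times. Its controllability is therefore the condition

**(A)** No nonzero costate along $x_\star$ has $\psi f\equiv\psi g\equiv0$.

Let $\mathcal L(x)$ be the span of $f(x)$ and of all iterated Lie brackets of $f,g$ of length at least two, evaluated at $x$. The field $g$ itself is left out. The rank condition is

**(R)** $\mathcal L(x)=\mathbb R^n$ at some point $x$ of phase space.

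Finally, put $W:=(\partial_vh)v-2h-Yu$. This transforms as a vector under changes of configuration coordinates, since the extra term acquired by $h$ is quadratic in $v$ and cancels.

**Definition 3.** A periodic motion with piecewise continuous input is *nondegenerate* if:

- **(N1)** no nonzero costate has $\psi f\equiv0$ over a period;
- **(N2)** at some continuity point of $u$ we have $u\ne0$, $Y\wedge v\ne0$ and $W\wedge v\ne0$.

For an analytic motion, (N1) then holds on every time interval.

## III. POSITION-TRIGGERED SPIKES FOR ORBITAL STABILIZATION

Both theorems use the following spike pattern. Let $S(t)=\int_0^tu_\star$ and $t_0=0$. Let $t_j$ be the first time after $t_{j-1}$ at which $|S(t)-S(t_{j-1})|=a$, and let $\sigma_j$ be the sign of this increment. Keep the times $0<t_1<\dots<t_J<T$, and put
$$z_a(t)=a\sum_{j\ge1,\ t_j\le t}\sigma_j-S(t).$$
Then
$$|z_a|\le a\ \text{ on }[0,T],\qquad J\le\|u_\star\|_1/a,\qquad t_j-t_{j-1}\ge a/\|u_\star\|_\infty.\tag{3}$$
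The $t_j$ are $O(a)$-dense in any compact interval on which $u_\star\neq0$.

### A. Hybrid transverse dynamics

Near an embedded arc of $q_\star$, write $q=q_\star(\tau)+E(\tau)y$ with $y\in\mathbb R^{d-1}$. Here the columns of the analytic matrix $E$ complete $\dot q_\star$ to a basis. We express (1) in the coordinates $(\tau,y)$ and keep the notation. The reference velocity becomes $e=(1,0)$, and $h+Yu_\star=0$ along the reference.

Along nearby motions $\dot\tau>0$. Define $z$, up to a constant, by $dz=u\,dt-u_\star(\tau)\,d\tau$. Set
$$p=\dot q-e-zY(q),\qquad \zeta=(y,p)\in\mathbb R^{n-1}.$$
Then $\zeta$ is continuous at spikes. With a prime denoting $d/d\tau$,
$$y'=\frac{\dot y}{\dot\tau},\qquad p'=\frac{h-z\,DY\,\dot q}{\dot\tau}+Yu_\star(\tau),\qquad \dot q=(\dot\tau,\dot y)=e+p+zY.\tag{4}$$
We abbreviate (4) as $\zeta'=G(\tau,\zeta,z)$. It holds for spiking and ordinary inputs alike, and $G(\tau,0,0)=0$. Its linearization is
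$$\zeta'=A(\tau)\zeta+B(\tau)z,\qquad y=C\zeta.\tag{5}$$
A *window* is a time interval inside $(0,T)$ that carries such coordinates and on which the inequalities of (N2) hold.

**Claim 1.** *Let $x_\star$ be nondegenerate. On a window, $CB$ never vanishes, and (5) is controllable and observable on every subinterval.*

*Proof.* The vector $CB$ is the $y$-component of $Y$. It is nonzero because $Y\wedge e\ne0$.

Suppose a solution of (5) with $z=0$ has $y\equiv0$ on a subinterval. The first equation of (4) gives $p=\beta e$ with $\beta$ scalar. The second gives
$$\beta'e=\beta\big((\partial_vh)e-h\big)=\beta W.$$
Since $W\wedge e\neq0$, we get $\beta\equiv0$. This proves observability.

For controllability on $[s_0,s_1]$, start at $x_\star(s_0)$ and solve
$$\dot x=(1+\lambda(t))f+gu_\star(t)\tag{6}$$
with a small function $\lambda$. In the time $\int(1+\lambda)\,dt$ this is a motion of (1), and it has $z=S(t)-S(\tau(t))$. Its first variation $(\delta\zeta,\delta z)$ therefore solves (5) from zero.

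By (N1), the system $\delta\dot x=(Df+u_\star Dg)\delta x+f\lambda$ is controllable on $[s_0,s_1]$. So we can reach $\delta\tau=0$ with arbitrary $(\delta y,\delta v)$ at $s_1$. There $\delta z=0$, and $\delta\zeta=(\delta y,\delta v)$ is arbitrary. ∎

### B. Periodic spiking motions

**Claim 2.** *Assume (A) and (R). For every $\varepsilon>0$ there is an analytic nondegenerate periodic motion that $\varepsilon$-follows $x_\star$ and has $\|u\|_1\le\|u_\star\|_1+\varepsilon$.*

*Proof.* Consider the end point of a motion as a function of its duration and its continuous input. A covector annihilating the derivative at the reference gives a costate with $\psi g\equiv0$ and $\psi\dot x_\star(T)=0$. Then $\psi f\equiv0$ by (2), and $\psi=0$ by (A). Hence any two points near $x_\star(0)$ can be joined in time close to $T$ by an input close to $u_\star$.

By analyticity and $d\ge2$, the conditions $\mathcal L(x)=\mathbb R^n$ and $Y\wedge v\ne0$ hold on an open dense set. Take $x_0$ in this set, close to $x_\star(0)$. Adjoin the state $\int u\,dt$. The extended fields $(f\pm g,\pm1)$ generate a Lie algebra of rank $n+1$ at $(x_0,0)$.

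Krener's construction [12] says that, in this situation, there is a concatenation of $n+1$ arbitrarily short integral arcs of these fields whose end point has a nonsingular Jacobian with respect to the durations. Follow it from $x_0$, then return to $x_0$ as in the first paragraph. This gives a periodic motion $(\tilde x,\tilde u)$ of some period $\tilde T$. It follows $x_\star$ as closely as we wish, with $\|\tilde u\|_1$ close to $\|u_\star\|_1$.

Suppose $\psi f\equiv0$ along $\tilde x$. On the concatenation $u=\pm1$, so (2) makes $\psi g$ a constant $c$. Then $(\psi,-c)$ is a costate of the extended system that annihilates both extended fields. It therefore annihilates every column of the Jacobian, so it is zero. This proves (N1).

Both signs occur in the concatenation, since otherwise the columns would coincide. At a change of sign $W$ jumps by $\pm2Y$, and $Y\wedge v\ne0$ there. So (N2) holds on at least one side of that instant.

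It remains to make the motion analytic. The Fejér means $u_k$ of $\tilde u$ converge to it in $L^1$ and at its continuity points. Consider
$$\dot x=(1+\lambda)f+gu_k,\qquad x(0)=x_0.$$
By (N1), for the input $\tilde u$ the map $\lambda\mapsto x(\tilde T)$ has an invertible derivative at zero on some $n$-dimensional space of trigonometric polynomials. The map and its derivative depend continuously on the input in $L^1$. The implicit function theorem gives $\lambda_k\to0$ with $x(\tilde T)=x_0$.

After the time change, this is an analytic periodic motion of (1). Its input is $u_k/(1+\lambda_k)$, with norm $\|u_k\|_1$. States and transition matrices converge uniformly as $k\to\infty$, so (N1) and (N2) hold for large $k$. ∎

A switch fires on every contact, so a cycle must not return to a firing point at another phase. This has to be arranged for self-crossing paths, and for oscillations that retrace their path.

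**Claim 3.** *Let $x_\star$ be an analytic nondegenerate periodic motion. For all small $a$ there is a periodic spiking motion that $O(a)$-follows $x_\star$ and, under the time change of Definition 1, has the spikes $(t_j,\sigma_j)$. It can be chosen so that each firing configuration $q_j$ is visited once per period and $v_j^\pm\ne0$.*

*Proof.* Divide the period into equal arcs of small length $\ell$. By (N1), each arc supports $n$ smooth functions $\lambda$ whose first-order effects in (6) on the state at the end of that arc span $\mathbb R^n$. Let $\Lambda$ be the span of all these functions.

For $\theta=(x_0,\lambda)$ near $\theta_\star=(x_\star(0),0)$, with $\lambda\in\Lambda$, solve $\dot x=(1+\lambda)f$ from $x_0$ with the spikes $(t_j,\sigma_j)$. After the time change this is a spiking motion. The variable $\chi=x-z_ag(x)$ is continuous and satisfies
$$\dot\chi=(1+\lambda)(f-z_a\,Dg\,f)(x)+u_\star g(x),\qquad x=\chi+z_ag(\chi).\tag{7}$$
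For $z_a=0$ this is (6). By (3) and Grönwall's inequality, $x(t;\theta)$ and its $\theta$-derivative are uniformly within $O(a)$ of those for (6).

Hence, for small $a$ and $\theta$ near $\theta_\star$, the functions on each arc keep their spanning property. The equation $x(T;\theta)=x_0$ then defines a manifold $\mathcal P$ of periodic motions, passing within $O(a)$ of $\theta_\star$.

We show that for distinct times $s,t$ modulo $T$, the map $\theta\mapsto q(t)-q(s)$ is a submersion on $\mathcal P$. Call a variation *free* on an arc if $\delta\lambda=0$ there. Free variations prescribed on pairwise disjoint closed blocks of arcs extend to a tangent vector of $\mathcal P$, because an intervening arc can join any two values.

- If $s$ and $t$ lie in disjoint closed arcs, take the zero variation on the first and a free variation with arbitrary $\delta q(t)$ on the second.
- Otherwise they lie in a block of two arcs. Take a free variation on it with $\delta q(s)=0$ and arbitrary $\delta v(s)$. By (7),
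$$\delta q(t)=\int_s^t(1+\lambda)\,\delta v=(t-s)\big(\mathbf I+O(\ell+a+\|\lambda\|_\infty)\big)\delta v(s),$$
with a constant independent of $\ell$. The matrix is invertible if $\ell$ was chosen small.

Fix $j$ and let $t$ range over an open interval between spikes. The pairs $(\theta,t)$ with $q(t)=q(t_j)$ form a manifold of dimension $\dim\mathcal P+1-d<\dim\mathcal P$. Its projection to $\mathcal P$ is a null set. The sets $\{q(t_i)=q(t_j)\}$, $i\ne j$, and $\{v(t_j^\pm)=0\}$ are also null, being zero sets of submersions. Choose $\theta\in\mathcal P$ within $O(a)$ of $\theta_\star$ and outside these finitely many sets. ∎

### C. Orientation of the switches

Tilting a switch about its firing point does not change the cycle, but it feeds the position error back into the spike time. The next claim, in the spirit of [13], shows that a bounded number of such corrections is enough. For a fundamental matrix $\Psi$ of $A$, write $\tilde B=\Psi^{-1}B$ and $\tilde C=C\Psi$.

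**Claim 4.** *Let $L=3m^2$. Let $B_1,\dots,B_L\in\mathbb R^m$, and let $C_1,\dots,C_L$ be matrices with $m$ columns. Suppose that any $m$ of the $B_i$ span $\mathbb R^m$, that any $m$ of the $C_i$ have trivial common kernel, and that all $C_iB_k\ne0$. Then there are rows $\kappa_i$ with*
$$(\mathbf I+B_L\kappa_LC_L)\cdots(\mathbf I+B_1\kappa_1C_1)=0.\tag{8}$$
*If an analytic triple $(A,B,C)$ of order $m$ has the properties in Claim 1, these open hypotheses hold for $B_i=\tilde B(s_i)$, $C_i=\tilde C(s_i)$ at suitable $s_1<\dots<s_L$.*

*Proof.* It suffices to annihilate any given $\zeta\ne0$ with $3m$ consecutive factors. Doing so for a vector in the range of the preceding product lowers the rank, so $m$ such blocks give (8).

Among the first $m$ indices of the block, one has $C_i\zeta\ne0$. Renumber it as $1$, and give zero gain to all indices of the block other than $1,\dots,2m$. On the nonempty affine space
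$$\mathcal N=\Big\{\nu\in\mathbb R^{2m}:\ \zeta+\sum_i\nu_iB_i=0\Big\},$$
put $\zeta_i=\zeta+\sum_{k<i}\nu_kB_k$. None of the affine maps $\nu\mapsto C_i\zeta_i$ vanishes identically on $\mathcal N$:

- For $i=1$ this holds by the choice of index.
- For $2\le i\le m$, vary $\nu_{i-1}$ and compensate with $\nu_{m+1},\dots,\nu_{2m}$. The value changes by a nonzero multiple of $C_iB_{i-1}$.
- For $i>m$, vary $\nu_i$ and compensate with $\nu_1,\dots,\nu_m$. The value changes by a nonzero multiple of $C_iB_i$.

So some $\nu\in\mathcal N$ has all $C_i\zeta_i\ne0$. Choose $\kappa_i$ with $\kappa_iC_i\zeta_i=\nu_i$. The block then sends $\zeta$ to zero.

For the last statement, $\tilde C(s)\tilde B(s')\ne0$ when $s,s'$ lie in a short interval. By controllability, some $m$ values of $\tilde B$ span $\mathbb R^m$. By observability, some $m$ values of $\tilde C$ have trivial common kernel. By analyticity, almost all $m$-tuples have both properties. ∎

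**Theorem 1.** *Consider the analytic robot (1) with $d\ge2$ and an analytic reference orbit satisfying (A). Problem 1 is solvable if and only if (R) holds. More precisely:*

*(a) If (R) holds, then for every $\varepsilon>0$ there is $a_0>0$ with the following property. For all $a\in(0,a_0)$ and $\mu>0$, some controller with at most $(\|u_\star\|_1+\varepsilon)/a$ switches has a regular cycle that $\varepsilon$-follows $x_\star$. The cycle meets each switch once per period, and all its multipliers have modulus below $\mu$.*

*(b) If (R) fails, there is $\rho>0$ with the following property. Let $a\le\rho$, and let a periodic spiking motion $\bar x$ of amplitude $a$ $\rho$-follow $x_\star$. Then all spiking motions of amplitude $a$ that stay in $U_{2\rho}$ and converge to the orbit of $\bar x$ start on one hypersurface, however their spikes are generated.*

*Proof.* (a) By Claim 2 we may replace $x_\star$ by an analytic nondegenerate motion. The argument below does not use embeddedness of its orbit. Take a window, and in it phases $s_1,\dots,s_L$ as in Claim 4 with $m=n-1$.

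For small $a$, take the spiking motion of Claim 3. Mark the spike nearest to each $s_i$. The marked spikes are distinct, and their phases tend to the $s_i$ as $a\to0$.

At each spike fired outside the window, place a disc through $q_j$ transversal to $v_j^\pm$. At each spike $(\tau_j,y_j)$ fired in the window, place a disc in the surface
$$(1-k_j\,y'_{j,-})(\tau-\tau_j)+k_j(y-y_j)=0.\tag{9}$$
Here $y'_{j,\pm}$ are the one-sided slopes of the path, $k_j$ is a row, and $k_j=0$ for unmarked spikes. The incoming velocity is always transversal to (9). The outgoing one is transversal when
$$1+k_j(y'_{j,+}-y'_{j,-})\ne0.\tag{10}$$
Each $q_j$ is visited only once. So, under (10), sufficiently small discs are disjoint and meet the path only at their centers. The motion is then a regular cycle.

We now linearize across the window. Along the cycle, $\zeta=O(a)$ and $z=z_a(t)+S(t)-S(\tau(t))=O(a)$. Unmarked switches fire at fixed values of $\tau$. Between marked switches, therefore, $z(\tau)$ is unperturbed and
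$$\delta\zeta'=(A+O(a))\,\delta\zeta.$$
At a marked switch, (9) gives the phase shift $\delta\tau=-k_j\delta y$. With $G^\pm$ the values of $G$ on the two sides of the spike,
$$\delta\zeta^+=\big(\mathbf I+(G^+-G^-)k_jC\big)\delta\zeta^-,\qquad G^+-G^-=\sigma_ja\,\big(B(\tau_j)+O(a)\big).$$
Up to invertible factors, the transition matrix across the window is thus a product of the form (8), with gains $\sigma_jak_j$. Its data tend to $\tilde B(s_i),\tilde C(s_i)$ as $a\to0$. By Claim 4, for every small $a$ some choice of the $k_j$ makes it zero.

Fix such an $a$. The derivative over the rest of the period does not depend on these $k_j$. An arbitrarily small change of them ensures (10) and keeps all multipliers below $\mu$. The number of switches is bounded by (3) and Claim 2.

(b) Suppose a covector at a point of the orbit annihilates $\mathcal L$ and $g$. For the costate through it, all time derivatives of $\psi f$ and $\psi g$ vanish at that instant, since they are combinations of values of $\psi$ on brackets. By analyticity and (A), the covector is zero. Thus $\mathcal L+\mathbb Rg=\mathbb R^n$ on the orbit, and hence on a tubular neighborhood $U_{\rho_0}$.

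Since (R) fails, $\mathcal L$ is a field of hyperplanes there, transversal to $g$. Define a smooth one-form by $\omega(\mathcal L)=0$ and $\omega(g)=1$. Let $V,V'$ be any of $f$, $g$ and their iterated brackets. Then $\omega(V)$ and $\omega(V')$ are constant and $\omega([V,V'])=0$. These fields span, so $d\omega=0$.

Choose $\rho$ with $\rho\,(2+\sup_{U_{\rho_0}}|Y|)<\rho_0$. Then the straight jump segments of the motions in question lie in $U_{\rho_0}$. The integral of $\omega$ is zero along a flight and $\pm a$ along a jump segment.

The motion $\bar x$, completed by its jump segments, is a loop homotopic to $x_\star$, which generates the fundamental group of the tube. So all periods of $\omega$ lie in $a\mathbb Z$, and $\omega$ has a primitive $\Omega:U_{\rho_0}\to\mathbb R/a\mathbb Z$. This momentum is constant along every spiking motion in $U_{2\rho}$. A motion converging to the orbit of $\bar x$ must therefore start on $\{\Omega=\Omega(\bar x)\}$, which is a hypersurface because $\omega\ne0$.

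An exponentially stable cycle would attract an open set of such motions, so Problem 1 has no solution. ∎

*Remark 1.* For a frictionless Euler–Lagrange system, every $C^1$ feedback $u=k(q)$ gives a divergence-free vector field in positions and momenta. By Liouville's theorem it has no asymptotically stable cycle. Theorem 1 applies to such systems, so spikes here achieve something that smooth memoryless feedback from the same measurements cannot.

*Remark 2.* The spike count is asymptotically minimal. By (1), $u=Y^\top(\ddot q-h)/|Y|^2$. If spiking motions $\varepsilon$-follow $x_\star$ with $\varepsilon\to0$, integration by parts shows that their inputs tend to $u_\star$ as distributions. Total variation is lower semicontinuous, so their spike counts $J$ per period satisfy $\liminf aJ\ge\|u_\star\|_1$.

### D. A region of attraction independent of the amplitude

The tilts above may be of order $1/a$. To keep them bounded, we spread the correction over all spikes in a window. This leads to an instance of Brockett's time-varying output feedback problem [14].

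For $d=2$, write $B=(B_y,B_p)$ on a window and put $\eta=p-B_py/B_y$. Then (5) becomes
$$y'=\alpha y+C_2\eta+B_yz,\qquad \eta'=A_2\eta+B_2y.\tag{11}$$
Define the scalar $\gamma(\tau):=C_2B_2$.

**Claim 5.** *Let $x_\star$ be nondegenerate and let $I$ be a window. Suppose that $d\ge3$, or that $d=2$ and $\gamma<0$ on $I$. Then smooth rows $K$ supported inside $I$ make the transition matrix of $\zeta'=(A+BKC)\zeta$ across $I$ arbitrarily small.*

*Proof.* Call a matrix *attainable* on an interval if it is a limit of such transition matrices. Attainable matrices on consecutive intervals can be multiplied. We must show that zero is attainable.

Let $\kappa CB(s)=1$. Concentrating a multiple of $\kappa$ at the phase $s$ inserts, in the limit, an exponential of the projection $B(s)\kappa C$. So we may insert any factor
$$D_s(\vartheta)=\mathbf I+(\vartheta-1)B(s)\kappa C,\qquad\vartheta\ge0.$$
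Note that $D_s(0)B(s)=0$.

*Case $d\ge3$.* As in Claim 4, it suffices to annihilate a given nonzero vector within a given subinterval. By observability, its free evolution has $C\zeta\ne0$ at some interior phase $s_0$. Take $s_1>s_0$ in the subinterval, and a smooth input $z$ supported in $(s_0,s_1)$ that steers (5) to $\zeta(s_1)=B(s_1)$. Then $C\zeta\ne0$ on short closed intervals at both ends of $[s_0,s_1]$.

For small $w\in\mathbb R^{n-1}$, change $z$ by $O(|w|)$ inside these two intervals, so that the middle piece becomes $\zeta+\Psi w$ and the end point stays the same. The output on the middle piece has a zero only if
$$w\in\Psi(\tau)^{-1}\big(\ker C-\zeta(\tau)\big)\quad\text{for some }\tau.$$
This is a smooth one-parameter family of affine spaces of codimension $d-1\ge2$, hence a null set. So we can arrange $C\zeta\neq0$ on all of $[s_0,s_1]$. The gain $K=z\,(C\zeta)^\top/|C\zeta|^2$ reproduces this trajectory, and $D_{s_1}(0)$ annihilates its end point.

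*Case $d=2$.* In (11), $D_s(\vartheta)$ multiplies $y$ by $\vartheta$ and leaves $\eta$ unchanged. Inserting $D(0)$ on finer and finer meshes holds $y$ at zero, while $\eta$ follows $\eta'=A_2\eta$.

Starting from $y=0$, wait a phase $\ell$, insert $D(\vartheta/\ell^2)$, wait $\ell$ again, and insert $D(0)$. After the first insertion $y=\vartheta C_2\eta/\ell+O(1)$. As $\ell\to0$, the net effect is therefore $\eta\mapsto(\mathbf I+\vartheta B_2C_2)\eta$.

Two such operations give $\mathbf I+kB_2C_2$, where $1+k\gamma=(1+\vartheta_1\gamma)(1+\vartheta_2\gamma)$. Since $\gamma<0$, every real $k$ occurs. The analytic triple $(A_2,B_2,C_2)$ inherits controllability and observability on subintervals from (11), and $C_2B_2\ne0$. Claim 4 with $m=2$ now gives the zero matrix. ∎

Suppose $q_\star$ embeds $\mathbb R/T\mathbb Z$ in configuration space. That space is orientable, so $E$ can be taken periodic and the coordinates $(\tau,y)$ cover the whole path. On the section $\tau=0$ we use the transverse coordinates $\xi=(y,\dot q-e)$.

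**Theorem 2.** *Let the reference be nondegenerate, with $q_\star$ an embedding. Suppose that $d\ge3$, or that $d=2$ and $\gamma<0$ on some window. For every $\mu\in(0,1)$ there are constants $r,c,a_0>0$ and a smooth map $\pi(q)$ on a neighborhood of the path, with $\pi(q_\star(t))=t \bmod T$, such that for all $a\in(0,a_0)$ the switches $\{\pi=t_j\}$ with signs $\sigma_j$ have these properties:*

1. *The Poincaré map sends the ball $|\xi|\le r$ into itself with Lipschitz constant at most $\mu$. Its fixed point is a regular cycle that $ca$-follows $x_\star$.*
2. *Motions from this ball fire at most $\|u_\star\|_1/a$ spikes per revolution, at least $a/c$ apart in time.*
3. *If a measurable disturbance bounded by $\Delta\le a_0$ is added to $\ddot q$, the returns from this ball satisfy $|\xi_k|\le\mu^k|\xi_0|+c(a+\Delta)$.*

*Proof.* By Claim 5, choose $K$ supported in a window so that the monodromy matrix of $A+BKC$ has norm at most $\mu/2$. Put
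$$\pi=\tau+K(\tau)\,y/u_\star(\tau),$$
with $\pi=\tau$ outside the support of $K$.

Consider the auxiliary input $u=\frac{d}{dt}S(\pi(q))$. It gives $z=S(\pi)-S(\tau)=Ky+O(|y|^2)$, which vanishes near the section. Its Poincaré map $P_0$ therefore has $P_0(0)=0$ and $\|DP_0(0)\|\le\mu/2$. Choose a small $r$ with $\|DP_0\|\le3\mu/4$ on the ball.

On a thin neighborhood of the path, $(\pi,y)$ are also coordinates, and they agree with $(\tau,y)$ near the section. Write (4) in these coordinates. The auxiliary input now corresponds to $z\equiv0$. The switch controller corresponds to $z=z_a(\pi)$, the same function of the independent variable for every motion.

At the final section, $\xi=\zeta+(0,z_a(T)Y)$. So (3) and Grönwall's inequality give $P_a-P_0=O(a)$ in $C^1$ on the ball, where $P_a$ is the closed-loop Poincaré map. For small $a$ we obtain $\|DP_a\|\le\mu$ and $|P_a(0)|=O(a)\le(1-\mu)r$. The contraction principle gives a fixed point of size $O(a)$. Along its motion $\zeta=O(a)$ and $\dot\pi=1+O(a)$, which proves property 1.

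Property 2 follows from (3), since $\dot\pi$ stays close to $1$. A disturbance adds $O(\Delta)$ to (4), so $|\xi_{k+1}-P_0(\xi_k)|=O(a+\Delta)$. For small $a_0$ the ball remains invariant, and property 3 follows. ∎

*Remark 3.* Some restriction on the path is needed for a fixed region of attraction. Suppose $h$ is even in $v$ and the orbit is symmetric under $v\mapsto-v$. The time reversal of a stable regular cycle is then a repelling cycle of the same switch controller, and it lies equally close to the orbit.

## IV. EXAMPLES

### A. The rank condition

Suppose $f$ has an equilibrium at which the linearization is controllable and $Df$ is invertible. There the brackets $\mathrm{ad}_f^kg=(-Df)^kg$, $1\le k\le n$, span $\mathbb R^n$, so (R) holds.

For the Pendubot in absolute angles, the upright linearization is $M\ddot q=\Gamma q+(1,0)^\top u$, with $\Gamma$ positive diagonal and $M_{12}\ne0$. No normal mode has zero first component, so the test applies. Theorem 1(a) thus covers every analytic orbit of the Pendubot that satisfies (A).

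For the frictionless cart-pendulum on a level track, the derivative of the horizontal momentum is $u$. Its differential annihilates $\mathcal L$, so Theorem 1(b) applies instead.

### B. A frictionless rotor driven through an oscillator

Let $\tau$ be an angle, and consider
$$\ddot\tau=y\sin\tau,\qquad\ddot y=-y-\cos\tau+u,$$
with $q_\star=(t,0)$ and $u_\star=\cos t$. Here $W=(0,\cos t)$ and $\gamma=-1$.

The velocity components of a costate satisfy $\ddot\phi_2=\phi_1\sin t-\phi_2$, and its position components are $-\dot\phi$. If $\psi f\equiv0$, then $\phi_2=\psi g$ is constant by (2). Hence $\phi_1\sin t\equiv\phi_2$, which forces $\psi=0$. So Theorem 2 applies, with at most $4/a$ switches.

### C. One degree of freedom

The hypothesis $d\ge2$ cannot be dropped. Take $\ddot q=-\sin q+u$ and the rotation $\dot q=2-\sin q$. Both (A) and (R) hold, but switches are now points and cannot be tilted.

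At fixed $q$, a spike preserves $\delta v$, and a flight preserves $v\,\delta v$. The multiplier of any rotating regular cycle is therefore
$$\exp\oint\frac{\sin q}{v^2}\,dq.$$
This exceeds $1$ whenever $v$ is uniformly close to $2-\sin q$.

## V. CONCLUSIONS

For analytic single-input robots with at least two degrees of freedom, condition (R) decides whether small fixed-amplitude spikes can produce stable cycles along an analytic orbit with controllable transverse linearization. When they can, fixed contact switches suffice, and stabilization costs no additional spikes to leading order.

We have bounded the region of attraction only under the hypotheses of Theorem 2. Embedded paths with $d=2$ and $\gamma\ge0$ remain open in this respect. Pulses of finite width and an experimental test are not treated here.
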